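\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\overline{X}}

\title{A Pathwise Perspective on the Convergence of\\ Power Mean Backups in Monte-Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-UCT is a Monte-Carlo Tree Search (MCTS) algorithm that backs up values with a power mean of exponent $p$. The main theorem of \citet{dam22} asserts that its failure probability tends to zero and that its bias after $n$ simulations is $\mathcal O((\log n/n)^{1/p})$. In this work, we give a short analysis based on one counting inequality that holds on every sample path. It proves the first assertion in full generality from the strong law of large numbers. The second assertion cannot be proved as stated: we show that it is false, already on a tree with four leaves. We prove it when the concentration assumption of the original paper is imposed at every node. Without that assumption, we show that the worst-case bias at depth $D\ge2$ is a negative power of the $(D-1)$-fold iterated logarithm of $n$. The same argument gives a short proof, on game trees, of the $\mathcal O(n^{-1/2})$ bias known for polynomial exploration bonuses.
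\end{abstract}

\section{Introduction}

Monte-Carlo Tree Search (MCTS) evaluates a decision by simulating many paths through a tree and backing up their payoffs. In UCT \citep{kocsis06}, a bandit rule with a logarithmic bonus chooses the paths, and the backup is an average. Power-UCT \citep{dam19,dam22} replaces the average with a power mean of exponent $p\ge1$. Both algorithms are delicate to analyze, because the arms of each bandit are themselves adaptive searches.

The main result of \citet{dam22}, their Theorem~7, concerns a game tree of depth $D$ and branching factor $K$ with random payoffs in $[0,1]$ at the leaves. It asserts that the failure probability at the root tends to zero, and that the estimate $\X_n$ of the root value $\mu$ satisfies
\begin{equation}\label{eq:claim}
\big|\E[\X_n]-\mu\big|=\mathcal O\Big(KD\,(\log n/n)^{1/p}+K^D(1/n)^{1/p}\Big).
\end{equation}
Its proof passes a concentration inequality up the tree. We pass up almost sure convergence instead, which takes much less work and also shows how much of the theorem is true.

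First, we prove the assertion on the failure probability for every $p\ge1$ and every positive exploration constant, allowing ties and minimizing nodes. We also show that the fraction of simulations that make a suboptimal move is almost surely $\mathcal O(\log n/n)$. If Assumption~1 of \citet{dam22} holds at every node, taking expectations gives \eqref{eq:claim}, and even $\mathcal O(\log n/n)$ when $\mu>0$.

Second, we show that some such hypothesis is needed. Our bias bound falls short of the printed theorem, which claims \eqref{eq:claim} unconditionally, but \emph{the printed claim is false for all $K,D\ge2$ and $p\ge1$}. We replace it with upper and lower bounds that agree up to the value of an exponent.

Finally, we apply the same argument to polynomial bonuses, which are the accepted repair of UCT, and obtain an unconditional rate. We do not address the results of \citet{dam22} on entropy regularization.

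\section{Related Work}

The closest earlier results fall into three groups.

\textbf{Propagating concentration.} The analysis of \citet{dam22} adapts that of \citet{kocsis06}. It goes through six preliminary theorems and uses reverse power mean inequalities and stopped martingales. \citet{shah19} found a gap in the concentration step for UCT, and obtained a bias of $\mathcal O(n^{-1/2})$ with a polynomial bonus. \citet{dam24} observed that Power-UCT has the same gap and extended the repair to power means. These proofs, and later ones such as that of \citet{dam26}, establish a new polynomial tail bound at each level, with exponents linked by a system of constraints. Our unconditional results use probability estimates only at the leaves.

\textbf{Pathwise arguments.} Our counting inequality is a form of the UCB argument of \citet{auer02}. \citet{cowan15} prove such an inequality almost surely for a single bandit, and note that it needs only convergent sample means. That observation is the basis of our induction. Random times like ours appear in the analysis of KL-UCB in \citet[Chapter~10]{lattimore20}. \citet{lisy13} use almost sure induction over a tree for other selection rules, and \citet{chang24} remarks informally that UCT is asymptotically optimal. For deterministic payoffs, \citet{li26} prove logarithmic regret by a recursion on accumulated errors, similar to the one in our Lemma~\ref{lem:transient}.

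\textbf{Lower bounds.} \citet{coquelin07} introduced a deterministic chain on which UCT has a transient of tower length, and \citet{orseau24} corrected its analysis. A finite transient does not contradict an asymptotic bound such as \eqref{eq:claim}. Our counterexample is their chain with a random last leaf. It exploits the polynomial tails of the regret of UCB \citep{audibert09}, which were also the reason \citet{shah19} doubted the concentration step. We are not aware of an earlier fixed tree on which \eqref{eq:claim} itself is shown to fail.

\section{Preliminaries}

\subsection{Game Trees}

We consider a tree with root $o$, depth $D\ge1$, and at most $K$ children per node. Each internal node is maximizing or minimizing. Successive visits to a leaf $\ell$ return i.i.d.\ payoffs in $[0,1]$ with mean $\mu_\ell$, independently across leaves. The value $\mu_v$ of an internal node is the maximum or the minimum of the values of its children, and $\mu=\mu_o$.

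A child $i$ of $v$ is \emph{optimal} if $\mu_i=\mu_v$. Let $\Delta$ be the smallest gap $|\mu_v-\mu_i|$ of a suboptimal child anywhere in the tree, with $\Delta=1$ if there is none. A node is \emph{principal} if the path from the root to it uses only optimal children. Let $L$ be the number of principal leaves. Let $\mathcal B$ be the set of pairs $(v,i)$ with $v$ principal and $i$ a suboptimal child of $v$, and let $B=|\mathcal B|$. We always have $B+L\le K^D$, and $B+L\le KD$ when the optimal path is unique.

\subsection{Power-UCT}

Each simulation descends from the root to a leaf. Let $V_v(t)\in[0,1]$ be the estimate at $v$ after $t$ visits to $v$, and let $T_i(t)$ be the number of these visits that went to the child $i$. At a leaf, $V_\ell(t)$ is the average of the first $t$ payoffs.\footnote{This is the algorithm of \citet[Section~4.2]{dam22}. Some displays in their appendix take a power mean of the raw payoffs $X$. That quantity converges to $\E[X^p]^{1/p}$, which is in general not the value of the leaf.} At an internal node, for a fixed $p\in[1,\infty)$,
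\begin{equation}\label{eq:backup}
V_v(t)^p=\sum_i\frac{T_i(t)}{t}\,V_i(T_i(t))^p,
\end{equation}
where unvisited children are omitted. The root estimate is $\X_n=V_o(n)$.

A node with $t$ earlier visits selects an unvisited child if it has one. Otherwise, a maximizing node selects a child that maximizes
\[
V_i(T_i(t))+\sqrt{f(t)/T_i(t)},
\]
and a minimizing node subtracts the bonus and minimizes. Ties may be broken by any rule based on the past and on independent randomness. Power-UCT uses $f(t)=c^2\log t$ with $c>0$, and UCT is the case $p=1$. Unless $f$ is specified, we require only that
\[
f\ge0\text{ is nondecreasing},\qquad f(t)\to\infty,\qquad f(t)/t\to0 .
\]
After $n$ simulations, the algorithm recommends a child of the root with the best estimate. It \emph{fails} if this child is suboptimal. We write $M_n$ for the number of the first $n$ simulations that end at a non-principal leaf.

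As in \eqref{eq:claim}, asymptotic notation refers to $n\to\infty$, and its constants may depend on the tree, the payoff laws and the algorithm. Besides Jensen's inequality and the strong law of large numbers, we use the inequality of \citet{hoeffding63}: for a leaf $\ell$ and $x>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\big(|V_\ell(s)-\mu_\ell|\ge x\big)\le2e^{-2sx^2}.
\end{equation}

\section{Convergence of Power-UCT}\label{sec:main}

In this section, Lemma~\ref{lem:count} bounds the visits to a suboptimal child, and Theorem~\ref{thm:as} deduces that the failure probability vanishes. Lemma~\ref{lem:bias} turns a bound on visits into a bound on the bias, and Theorem~\ref{thm:main} deduces \eqref{eq:claim}. The two lemmas are proved in Appendix~\ref{app:main}.

\subsection{Failure Probability}

Every node is visited infinitely often. Indeed, suppose that a child $j$ of $v$ is visited infinitely often and its sibling $i$ is not. The difference of their bonuses, $\sqrt{f(t)}\,(T_i(t)^{-1/2}-T_j(t)^{-1/2})$, then tends to infinity. Thus $i$ is eventually always preferred to $j$, a contradiction.

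Hence $V_v(s)$ is defined for all $s\ge1$. Fix an optimal child $v^*$ of each internal node $v$, and define, with $\min\emptyset=\infty$,
\begin{align*}
\tau_i&=\min\big\{t\ge1:\ |V_i(s)-\mu_i|\le\Delta/3\ \text{ for all } s\ge t\big\},\\
\sigma_v&=\min\big\{t\ge1:\ |V_{v^*}(s)-\mu_v|\le\Delta/3+\sqrt{f(t)/s}\ \text{ for all } s\ge1\big\}.
\end{align*}
From $\tau_i$ on, the estimate at $i$ is accurate. From $\sigma_v$ on, the bonus covers any excess error at $v^*$. Let $F(x)=\min\{t\ge1:f(t)\ge x\}$. If $f(t)\ge\tau_{v^*}$, then the bonus is at least $1$ for every $s<\tau_{v^*}$, so
\begin{equation}\label{eq:sigma}
\sigma_v\le F(\tau_{v^*}).
\end{equation}

\begin{lemma}\label{lem:count}
On every sample path, for every suboptimal child $i$ of a node $v$ and every $t\ge1$,
\[
T_i(t)\le 9f(t)/\Delta^2+\sigma_v+\tau_i .
\]
\end{lemma}

This inequality is enough to carry convergence from the leaves to the root.

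\begin{theorem}[Convergence of Failure Probability]\label{thm:as}
Almost surely, $V_v(t)\to\mu_v$ at every node, the variable $W=\sum_{(v,i)\in\mathcal B}(\sigma_v+\tau_i)$ is finite, and
\begin{equation}\label{eq:M}
M_n\le 9Bf(n)/\Delta^2+W\qquad\text{for all } n\ge1.
\end{equation}
Moreover, the failure probability at the root tends to zero.
\end{theorem}

\begin{proof}
At the leaves, convergence is the strong law. Suppose that it holds at the children of $v$. Then their times $\tau_i$ are finite, and so is $\sigma_v$ by \eqref{eq:sigma}. By Lemma~\ref{lem:count}, the weight $T_i(t)/t$ of each suboptimal child in \eqref{eq:backup} tends to zero. The estimates of the other children tend to $\mu_v$, so $V_v(t)\to\mu_v$. This completes the induction and shows that $W<\infty$.

A simulation counted by $M_n$ passes through a pair in $\mathcal B$, so summing Lemma~\ref{lem:count} gives \eqref{eq:M}. The estimates at the children of the root converge to their values, so almost surely only finitely many recommendations fail. Bounded convergence gives the last assertion.
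\end{proof}

\subsection{Bias of the Estimated Payoff}

The bias needs no induction, because nested power means collapse into one power mean over the leaves.

\begin{lemma}\label{lem:bias}
There is a constant $\kappa\ge0$, depending only on $p$ and $\mu$, such that
\[
\big|\E[\X_n]-\mu\big|\le r_n^{1/p},\qquad\text{where}\quad r_n=\frac{2p\,\E[M_n]+\kappa L\log(2en)}{n}.
\]
If $\mu>0$, then also $|\E[\X_n]-\mu|\le r_n/\mu^{p-1}$.
\end{lemma}

In view of \eqref{eq:M}, the bound \eqref{eq:claim} follows as soon as $W$ has a finite mean. The next condition ensures this. It is the concentration part of Assumption~1 of \citet{dam22}, imposed at every node.

\begin{assumption}\label{ass}
There are $C>0$ and $N_c$ such that, when Power-UCT is run with $c=2C$, every node $i\ne o$ satisfies
\[
\Pr\big(|V_i(s)-\E[V_i(s)]|\ge x\big)\le2e^{-sx^2/C^2}\qquad\text{for all } s>N_c,\ x>0 .
\]
\end{assumption}

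By \eqref{eq:hoeffding}, the assumption holds when $D=1$ and $C\ge1/\sqrt2$. It holds at every depth when payoffs and tie-breaking are deterministic.

\begin{theorem}[Bias]\label{thm:main}
Under Assumption~\ref{ass}, there is a finite constant $N_0$ such that, for all $n\ge1$,
\[
\big|\E[\X_n]-\mu\big|\le\left(\frac{72pC^2\Delta^{-2}B\log n+\kappa L\log(2en)}{n}\right)^{1/p}+\left(\frac{2pBN_0}{n}\right)^{1/p}.
\]
In particular, \eqref{eq:claim} holds. If $\mu>0$, the bias is $\mathcal O(\log n/n)$ for every $p$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:as} and bounded convergence, there is an $s_0>N_c$ such that $|\E[V_i(s)]-\mu_i|\le\Delta/6$ for all $i$ and all $s\ge s_0$. Put $q=e^{-\Delta^2/(36C^2)}$. For $i\ne o$, $s\ge s_0$ and $y\ge0$, the assumption gives
\[
\Pr\big(|V_i(s)-\mu_i|>\Delta/3+y\big)\le2q^se^{-sy^2/C^2}.
\]
Taking $y=0$ and summing over $s\ge t$, we get $\Pr(\tau_i>t)\le2q^t/(1-q)$ for $t\ge s_0$. Once $f(t)\ge s_0$, the condition defining $\sigma_v$ holds automatically for $s<s_0$. Taking $y=\sqrt{f(t)/s}$ and summing over $s\ge s_0$, we then get $\Pr(\sigma_v>t)\le2t^{-4}/(1-q)$. Both tails are summable, so all the means $\E[\sigma_v+\tau_i]$ are at most some finite $N_0$. By \eqref{eq:M}, $\E[M_n]\le36C^2\Delta^{-2}B\log n+BN_0$. Lemma~\ref{lem:bias} and the subadditivity of $x^{1/p}$ finish the proof.
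\end{proof}

\section{Rates without the Concentration Assumption}\label{sec:rates}

We now drop Assumption~\ref{ass}. Lemma~\ref{lem:transient} bounds $W$ in terms of the leaves alone. Theorems~\ref{thm:poly} and~\ref{thm:log} give the resulting rates for polynomial and logarithmic bonuses. The proofs not given here are in Appendix~\ref{app:rates}. We write $g^{\circ k}$ for the $k$-fold iterate of a function $g$.

\begin{lemma}\label{lem:transient}
There are a constant $A\ge1$ and a random variable $\theta\ge1$, with $\Pr(\theta>x)\le Ae^{-x/A}$ for all $x\ge0$, such that
\[
W\le B\,G^{\circ D}(\theta),\qquad\text{where}\quad G(x)=A\,F(Ax).
\]
\end{lemma}

Thus each level of the tree costs one application of the inverse of $f$.

\subsection{Polynomial Bonus}

\begin{theorem}\label{thm:poly}
Let $f(t)=c^2t^\beta$ with $c>0$ and $0<\beta<1$. Then the bias is $\mathcal O(n^{(\beta-1)/p})$. If $\mu>0$, it is $\mathcal O(n^{\beta-1})$.
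\end{theorem}

\begin{proof}
The function $F$ grows polynomially, hence so does $G^{\circ D}$. All moments of $\theta$ are finite, so $\E[W]<\infty$. Now apply \eqref{eq:M} and Lemma~\ref{lem:bias}.
\end{proof}

\paragraph{Remarks.} If all nodes maximize, then $\mu=0$ forces all payoffs to vanish, so the rate $\mathcal O(n^{\beta-1})$ holds without exception. For $\beta=1/2$, this is the $\mathcal O(n^{-1/2})$ rate that \citet{shah19} and \citet{dam24} obtain with the bonus $c\,t^{1/4}/s^{1/2}$. Here it holds for every $c>0$ and without a unique optimal action. Those papers also treat intermediate rewards and random transitions, which we do not. For $p>1$ and $\mu>0$, any $\beta\le1-1/p$ achieves the rate in \eqref{eq:claim}.

\subsection{Logarithmic Bonus}

For Power-UCT itself, $G^{\circ D}$ is a tower of exponentials, and the next theorem shows that this loss is real.

\begin{theorem}\label{thm:log}
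Let $K,D\ge2$ and $f(t)=c^2\log t$.
\begin{enumerate}
\item[(a)] For every tree of depth $D$, every $c>0$ and every $p\ge1$, there is an $a>0$ such that
\[
\big|\E[\X_n]-\mu\big|=\mathcal O\big((\log^{\circ(D-1)}n)^{-a}\big).
\]
\item[(b)] There is a complete $K$-ary tree of depth $D$, with only maximizing nodes and a unique optimal leaf, such that for every $c>0$, every $p\ge1$ and every tie-breaking rule,
\[
\mu-\E[\X_n]=\Omega\big((\log^{\circ(D-1)}n)^{-a'}\big),\qquad a'=c^2(D+2)^2\log(D+2).
\]
\end{enumerate}
In particular, \eqref{eq:claim} is false in general.
\end{theorem}

\paragraph{Remarks.} For $K=D=2$, the tree in (b) has four leaves. The two leaves under one child of the root pay $1/2$. Under the other child, one leaf pays $1/4$ and one is Bernoulli with mean $3/4$. While the Bernoulli leaf returns zeros, its parent receives $\mathcal O(\log n)$ visits, and the leaf receives only $\mathcal O(\log\log n)$. A run of zeros this short has probability at least a negative power of $\log n$, and it misleads the search for all $n$ simulations.

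By Theorem~\ref{thm:main}, this tree violates Assumption~\ref{ass} for every $C$, although its leaves satisfy the required inequality for $C\ge1/\sqrt2$. The inductive step of \citet{dam22}, which passes the assumption from children to their parent, therefore cannot be repaired.

\section{Conclusion}

We analyzed Power-UCT with one pathwise counting inequality and one estimate for a power mean over the leaves. First, these gave a short unconditional proof that the failure probability vanishes, and a short proof of the bias bound of \citet{dam22} under their concentration assumption. Second, we showed that the bias bound is false without the assumption, and found the worst-case rate up to its exponent. Finally, the same argument covered polynomial bonuses, with no tail bounds at internal nodes.

\appendix

\section{Convergence of Power-UCT}\label{app:main}

This appendix proves the two lemmas of Section~\ref{sec:main}.

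\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $v$ be maximizing; the minimizing case is symmetric. Put $s=T_i(t)-1$. If $s<\max(\sigma_v,\tau_i)$, there is nothing to prove. Otherwise, consider the last selection of $i$ among the first $t$ visits to $v$. At that moment, $i$ has $s\ge\tau_i$ earlier visits, and $v$ has $u$ earlier visits, where $\sigma_v\le s\le u<t$. Since $s\ge1$, the selection is made by comparing indices. The index of $v^*$ is at least $\mu_v-\Delta/3$, so
\[
\mu_v-\Delta/3\ \le\ V_i(s)+\sqrt{f(u)/s}\ \le\ \mu_v-2\Delta/3+\sqrt{f(t)/s}.
\]
Hence $T_i(t)=s+1\le9f(t)/\Delta^2+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
After $n$ simulations, let $N_\ell$ be the number of visits to the leaf $\ell$, and let $x_\ell=V_\ell(N_\ell)$. Let $Y_n$ be the average of all $n$ payoffs. Iterating \eqref{eq:backup}, with sums over the visited leaves, we have
\begin{equation}\label{eq:flat}
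\X_n^p=\sum_\ell\frac{N_\ell}{n}\,x_\ell^p,\qquad Y_n=\sum_\ell\frac{N_\ell}{n}\,x_\ell .
\end{equation}
Each simulation chooses its leaf before drawing the payoff, and principal leaves have mean $\mu$. Therefore $|\E[Y_n]-\mu|\le\E[M_n]/n$. Jensen's inequality gives $\X_n\ge Y_n$, so
\[
\mu-\E[\X_n]\le\E[M_n]/n\le\min(1,r_n).
\]
This is at most each of the two claimed bounds.

For the other direction, let $R(x)=x^p-\mu^p-p\mu^{p-1}(x-\mu)$, with $0^0=1$. On $[0,1]$ we have $R(\mu)=0$ and $|R'|\le p$, so $R\le p$. If $\mu>0$, then $R(x)/(x-\mu)^2$ extends continuously to $[0,1]$, so $R(x)\le\kappa(x-\mu)^2$ for some $\kappa\ge0$. If $\mu=0$, principal leaves have $x_\ell=0$ almost surely, and we take $\kappa=0$. In both cases, a principal leaf satisfies $N_\ell R(x_\ell)\le\kappa Z_\ell$, where
\[
Z_\ell=\max_{1\le s\le n}s\,(V_\ell(s)-\mu_\ell)^2 .
\]
By \eqref{eq:hoeffding}, $\Pr(Z_\ell>z)\le\min(1,2ne^{-2z})$, and integrating gives
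\begin{equation}\label{eq:Z}
\E[Z_\ell]\le\log(2en).
\end{equation}
Now \eqref{eq:flat} can be written as
\[
\X_n^p=\mu^p+p\mu^{p-1}(Y_n-\mu)+\sum_\ell\frac{N_\ell}{n}R(x_\ell).
\]
In expectation, the linear term and the non-principal leaves each contribute at most $p\,\E[M_n]/n$. The principal leaves contribute at most $\kappa L\log(2en)/n$. By Jensen's inequality, $\E[\X_n]\le(\mu^p+r_n)^{1/p}$. This is at most $\mu+r_n^{1/p}$ by subadditivity, and at most $\mu+r_n/(p\mu^{p-1})$ by concavity when $\mu>0$.
\end{proof}

\section{Rates without the Concentration Assumption}\label{app:rates}

This appendix proves the remaining results of Section~\ref{sec:rates}. The first proof is a quantitative version of the induction in Theorem~\ref{thm:as}.

\begin{proof}[Proof of Lemma~\ref{lem:transient}]
Let $e_v(t)=t\,|V_v(t)^p-\mu_v^p|$, with $e_v(0)=0$, and define
\[
\eta=\frac{(\Delta/3)^p}{D+1},\qquad \theta=1+\max_{\ell\text{ leaf}}\ \sup_{t\ge0}\big(e_\ell(t)-\eta t\big).
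\]
Since $e_\ell(t)\le pt\,|V_\ell(t)-\mu_\ell|$, inequality \eqref{eq:hoeffding} gives, for $x\ge0$,
\[
\Pr(\theta>1+x)\le2K^D\sum_{t\ge1}e^{-2(\eta t+x)^2/(p^2t)}\le2K^De^{-4\eta x/p^2}\sum_{t\ge1}e^{-2\eta^2t/p^2}.
\]
This is the required tail bound for every sufficiently large $A$. The rest of the proof is deterministic.

Since $f(t)/t\to0$, there is a $b\ge0$ with $9Kf(t)/\Delta^2\le\eta t+b$ for all $t\ge1$. The function $F\ge1$ is nondecreasing, and $x\le f(F(x))\le F(x)\sup_tf(t)/t$. We can therefore take $A$ so large that
\begin{equation}\label{eq:G}
b+K\big(x+2x/\eta+F(2x/\eta)\big)\le A\,F(Ax)=G(x)\qquad\text{for all } x\ge1.
\end{equation}
Put $\theta_h=G^{\circ h}(\theta)$, which is nondecreasing in $h$. We show by induction on $h\le D$ that every node $v$ of height at most $h$ satisfies
\begin{equation}\label{eq:ind}
e_v(t)\le(h+1)\eta t+\theta_h\qquad\text{for all } t\ge0.
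\end{equation}
For leaves, this follows from the definition of $\theta$. Assume \eqref{eq:ind} for some $h<D$, and let $v$ be an internal node of height at most $h+1$. For a child $i$ and $s\ge\theta_h/\eta$,
\[
|V_i(s)-\mu_i|^p\le|V_i(s)^p-\mu_i^p|\le(h+2)\eta\le(\Delta/3)^p .
\]
Thus $\tau_i\le2\theta_h/\eta$, and $\sigma_v\le F(2\theta_h/\eta)$ by \eqref{eq:sigma}. Using \eqref{eq:backup}, then Lemma~\ref{lem:count}, then \eqref{eq:G}, we obtain
\begin{align*}
e_v(t)&\le\sum_{i\text{ optimal}}e_i(T_i(t))+\sum_{i\text{ suboptimal}}T_i(t)\\
&\le(h+1)\eta t+K\theta_h+\eta t+b+K\big(2\theta_h/\eta+F(2\theta_h/\eta)\big)\\
&\le(h+2)\eta t+\theta_{h+1}.
\end{align*}
This proves \eqref{eq:ind}. The step $h=D-1$ also shows that $\sigma_v+\tau_i\le\theta_D$ for every internal node $v$ and child $i$. Hence $W\le B\theta_D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(a)]
Here $F(x)=\lceil e^{x/c^2}\rceil$, so there is a $\lambda\ge1$ with $G(x)\le e^{\lambda x}$ for $x\ge1$. Since $2\lambda\le e^\lambda$, we have $2\lambda G(x)\le e^{2\lambda x}$ for $x\ge1$. Iterating gives $G^{\circ D}(\theta)\le\exp^{\circ D}(2\lambda\theta)$. For large $n$, Lemma~\ref{lem:transient} yields
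\[
\Pr(W>B\sqrt n)\le\Pr\big(2\lambda\theta>\log^{\circ D}\sqrt n\big)\le A\big(\log^{\circ(D-1)}\sqrt n\big)^{-1/(2\lambda A)}.
\]
By \eqref{eq:M} and $M_n\le n$,
\[
\E[M_n]\le9Bc^2\Delta^{-2}\log n+B\sqrt n+n\Pr(W>B\sqrt n).
\]
For large $n$, we have $\log^{\circ(D-1)}\sqrt n\ge\frac12\log^{\circ(D-1)}n$. Lemma~\ref{lem:bias} now gives the claim with $a=1/(2\lambda Ap)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(b)]
Let $\delta=1/(D+2)$, and fix a path $o=v_0,v_1,\dots,v_D$. For $0\le j<D$, every leaf that lies below $v_j$ and outside the subtree of $v_{j+1}$ pays the constant $(D-j)\delta$. The leaf $v_D$ pays $0$ with probability $\delta$ and $1$ otherwise. It is the unique optimal leaf, and $\mu=(D+1)\delta$.

Fix the randomness used to break ties, and consider first the run in which $v_D$ always pays $0$. In this run, the estimate at $v_{j+1}$ never exceeds $(D-j-1)\delta$, while each visited sibling has estimate $(D-j)\delta$. Suppose that $v_j$ is visited at most $x\ge1$ times during the first $n$ simulations. If $v_{j+1}$ is selected after $s\ge1$ earlier visits, its bonus must be at least $\delta$, so $c\sqrt{(\log x)/s}\ge\delta$. Hence $v_{j+1}$ is visited at most
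\[
g(x)=1+(c/\delta)^2\log x
\]
times. It follows that $v_D$ is visited at most $m=\lfloor g^{\circ D}(n)\rfloor$ times. Induction on $k\ge1$ gives $g^{\circ k}(n)=(c/\delta)^2\log^{\circ k}n+\mathcal O(1)$, and therefore
\begin{equation}\label{eq:prob}
\delta^m=\Omega\big((\log^{\circ(D-1)}n)^{-a'}\big),\qquad a'=(c/\delta)^2\log(1/\delta).
\end{equation}

With probability $\delta^m$, the first $m$ true payoffs of $v_D$ are all $0$. On this event, the true run agrees with the run above for $n$ simulations, because that run reads at most $m$ of these payoffs. Then $M_n\ge n-m$. For large $n$, we conclude that $\E[M_n]\ge n\delta^m/2$.

It remains to check that overestimation on other sample paths cannot cancel this loss. Every leaf $\ell\ne v_D$ has $x_\ell^p\le(D\delta)^p\le\mu^p-\delta^p$. The leaf $\ell=v_D$ satisfies $N_\ell(x_\ell^p-\mu^p)\le pN_\ell|x_\ell-\mu|\le p\sqrt{nZ_\ell}$. By \eqref{eq:flat}, \eqref{eq:Z} and Jensen's inequality,
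\[
\mu^p-\E[\X_n]^p\ \ge\ \mu^p-\E[\X_n^p]\ \ge\ \frac{\delta^{p+m}}{2}-p\sqrt{\frac{\log(2en)}{n}} .
\]
Since $D\ge2$, the last term is $o(\delta^m)$ by \eqref{eq:prob}. The map $x\mapsto x^p$ is increasing and $p$-Lipschitz on $[0,1]$, so $\mu-\E[\X_n]\ge\delta^{p+m}/(4p)$ for large $n$. Together with \eqref{eq:prob}, this proves the claim.
\end{proof}

\end{document}
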